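# Exact Approximation Thresholds for Sparse Linear Regression with Response-Orthogonal Regularity under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The best $k$-sparse least-squares fit is hard to approximate in general. Recent work gives a $14/\rho$ approximation to its residual, where $\rho$ is the response-orthogonal regularity, and shows that the order $1/\rho$ is necessary. Assuming the randomized Exponential Time Hypothesis (ETH), we determine the exact polynomial-time approximation threshold for every fixed $\rho\in(0,1)$ and every budget of $sk$ columns with fixed rational $s\ge1$. With $k$ columns, the threshold is $\sqrt{1+1/\rho^2}$ for $\rho^2\le1/2$, and it follows two further explicit branches for larger $\rho$. The budget needed for a $(1+\epsilon)$ approximation has a phase transition. As $\epsilon\to0$, it is $\Theta(k/\epsilon)$ for $\rho^2<3/4$, is $\Theta(k/\sqrt\epsilon)$ at $\rho^2=3/4$, and tends to $k/(4\rho^2-3)$ for $\rho^2>3/4$. The lower bound hides a regular simplex among columns that otherwise behave almost orthogonally. The matching algorithm is unconditional and rounds a stationary point of a possibly nonconvex relaxation.

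## 1 Introduction

Sparse linear regression asks for a small set of features that explains a response. It is NP-hard (Natarajan, 1995), and it remains hard when both sparsity and accuracy are relaxed (Foster et al., 2015). Multiplicative guarantees must therefore depend on the instance. We study the following version.

**Sparse Linear Regression Problem.** The input is a rational matrix $U\in\mathbb R^{n\times d}$ with unit columns, a rational unit vector $b$, and an integer $k$. Write $f(S)=\min_w\|U_Sw-b\|$ and $f^\star=\min_{|S|\le k}f(S)$. For a fixed rational $s\ge1$, an *$\alpha$ approximation with $sk$ columns* returns, with probability at least $2/3$, a set $S$ with $|S|\le sk$ and $f(S)\le\alpha f^\star$.

Anonymous (2027) introduced *response-orthogonal regularity* $\rho$, the smallest singular value of an independent set of at most $k$ columns after projection onto $b^\perp$. It is positive whenever $f^\star>0$. Their algorithm SRE-LS achieves ratio $14/\rho$ with $k$ columns, and they exclude ratio $o(1/\rho)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This settles the order of growth as $\rho\to0$. It leaves open the best ratio at any given $\rho$, and the value of additional columns.

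The difficulty is that $\rho$ constrains only $k$ columns at a time, while two competing solutions may use $2k$. An optimal algorithm must extract all the curvature that survives on larger supports. An optimal lower bound must have no more curvature than that, while remaining regular on *every* support of size $k$, including those that mix a hidden solution with arbitrary other columns.

### 1.1 Our Contributions

Let $\mu=\rho^2$, $\eta=1-\rho^2$ and $g(t)=1-\eta(1+t)^2$. Define

$$R(\rho,s)=1+\min\left\{\frac{(1-t)^2}{s\,g(t)}\;:\;0\le t\le1,\ \ s\,g(t)\ge2t-t^2\right\}.\tag{1}$$

For fixed $\rho\in(0,1)$ and $s$, we prove the following on instances with regularity at least $\rho$.

- Under randomized ETH, no polynomial-time algorithm with $sk$ columns achieves a ratio $\alpha$ with $1\le\alpha<\sqrt{R(\rho,s)}$ (Theorem 3.6).
- For every fixed $\epsilon>0$, ratio $\sqrt{R(\rho,s)}+\epsilon$ is achievable in randomized polynomial time (Theorem 3.5).
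- Under the same hypothesis, one constant $s$ suffices for all ratios $1+\epsilon$ if and only if $\rho^2>3/4$. The smallest such constant is $1/(4\rho^2-3)$ (Corollary 4.2).

In the original setting $s=1$, with $\tau=\sqrt{1-\rho^2}$, the squared threshold is

$$R(\rho,1)=\begin{cases}1+\dfrac1{\rho^2},&0<\rho^2\le\frac12,\\[2mm]5-\dfrac1{1-\rho^2},&\frac12\le\rho^2\le\frac{23-\sqrt{17}}{32}\approx0.59,\\[2mm]\dfrac{(1+\tau)^2}{(1-\tau)(1+3\tau)},&\frac{23-\sqrt{17}}{32}\le\rho^2<1.\end{cases}\tag{2}$$

For example, at $\rho=1/2$ the threshold is $\sqrt5$, whereas the SRE-LS guarantee is $28$.

**Table 1:** Residual approximation at regularity $\rho$.

| Result | Columns | Ratio | Time | Assumption |
|---|---|---|---|---|
| SRE-LS (Anonymous, 2027) | $k$ | $14/\rho$ | $O(nd+nk^2)$ | none |
| Lower bound (Anonymous, 2027) | $k$ | $\Omega(1/\rho)$ | polynomial | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
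| **Theorem 3.5** | $sk$ | $\sqrt{R(\rho,s)}+\epsilon$ | polynomial | none |
| **Theorem 3.6** (lower bound) | $sk$ | $\sqrt{R(\rho,s)}$ | polynomial | randomized ETH |

**Remark 1.1.** Our hypothesis is stronger than $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Our algorithm is slower than SRE-LS and is given the lower bound $\rho$. The degree of its polynomial running time may depend on $\rho$, $s$ and $\epsilon$.

### 1.2 Other Related Work

Axiotis & Sviridenko (2021) approach the best $k$-sparse loss with $O(k\kappa)$ columns, where $\kappa$ is a restricted condition number at the combined input and output sparsity. Lin et al. (2026) exclude $O(k\kappa^{1-\gamma})$ columns under a Small-Set Expansion hypothesis. Other lower bounds concern statistical prediction error (Zhang et al., 2014) and coherence (Çivril, 2017). These results do not give an exact ratio in terms of order-$k$ regularity.

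Our algorithm uses the $k$-support norm of Argyriou et al. (2012). Related relaxations have been rounded for sparse ridge regression (Xie & Deng, 2020; Yi & Li, 2026). Subtracting a diagonal quadratic is familiar from perspective relaxations (Dong et al., 2015). We transfer curvature from sparse to dense vectors by random sparsification, as in Oliveira (2016).

For $\rho^2\le1/2$, the upper bound also follows from Maurey's sampling argument (Pisier, 1981) and the coefficient bound of Anonymous (2027). In that range our contribution is the lower bound. For $\rho^2>1/2$, both bounds are new to our knowledge.

The reduction borrows vector-valued encodings from Guruswami et al. (2024), division by a vanishing polynomial from Ben-Sasson & Sudan (2008), and near-transitivity of agreement between planes from Raz & Safra (1997). We use these ideas to obtain a sharp spectral inequality on all sparse supports.

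## 2 Preliminaries

Unmarked norms are Euclidean for vectors and spectral for matrices. We write $\mathbf 1_T$ for the indicator vector of $T$ and set $W=(I-bb^\top)U$. Constants in $O(\cdot)$ may depend on $\rho$ and $s$. *Randomized ETH* states that, for some $\epsilon_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\epsilon_0N})$.

An instance is *$\rho$-regular* if $\|Wx\|\ge\rho\|x\|$ whenever $x$ is supported on at most $k$ linearly independent columns of $U$. Let $y$ be an optimal solution with independent support. As observed by Anonymous (2027), $\rho\|y\|\le\|Wy\|\le\|Uy-b\|$. Also $1=\|Uy\|^2+(f^\star)^2$ and $\|Uy\|^2\le k\|y\|^2$. Hence

$$\|y\|\le f^\star/\rho\le1/\rho,\qquad(f^\star)^2\ge\mu/(2k).\tag{3}$$

Let $K_r$ be the convex hull of the $k$-sparse vectors of norm at most $r$. Let $\mathcal Z=\{z\in[0,1]^d:\sum_jz_j\le k\}$, and put $\|x\|_{(k)}^2=\inf_{z\in\mathcal Z}\sum_jx_j^2/z_j$, with $0/0=0$. This function of $x$ is convex, because $x_j^2/z_j$ is jointly convex.

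The feasible set in (1) is an interval $[0,t_1]$ with $t_1>0$, and $g>0$ on it. The derivative of $(1-t)^2/g(t)$ is $2(1-t)(2\eta(1+t)-1)/g(t)^2$. The minimum in (1) is therefore attained at

$$t_\star=\max\{0,\min\{t_0,t_1\}\},\qquad t_0=\frac1{2\eta}-1.\tag{4}$$

In particular, $t_\star>0$ exactly when $\mu>1/2$. We abbreviate $R=R(\rho,s)$.

## 3 Optimal Approximation for Sparse Linear Regression

This section states the algorithm and the lower bound. Appendices A and B contain the proofs.

### 3.1 Algorithm Overview

The algorithm guesses the norm $r$ of an optimal solution, finds a point $x\in K_r$, and samples a support. Sampling adds about $(r^2-\|x\|^2)/s$ to the squared residual, so points of large norm are cheaper to round. We reward them through the potential

$$\Psi_\lambda(x)=\|Ux-b\|^2-\lambda\|x\|^2.$$

This potential need not be convex, but an approximate stationary point suffices. Set $\theta=1/\lfloor k^{1/3}\rfloor$ and $\gamma=\theta/k$.

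**Algorithm 1: Stationary-Point Rounding**

1. If $k$ is below a sufficiently large constant $k_0(\rho,s,\epsilon)\ge64$, enumerate all supports of size at most $k$ and return the best.
2. Keep one column from each class of parallel columns.
3. For each positive multiple $r\le1/\rho+\gamma$ of $\gamma$ and each $\lambda\in\{0,\theta,2\theta,\dots,1\}$:
   - Compute $(x,z)$ as in Lemma 3.1.
   - Draw $2/\theta$ supports, including each $j$ independently with probability $p_j=(1-\theta)\min\{1,sz_j\}$.
4. Return the best sampled support of size at most $sk$, or $\varnothing$ if there is none.

Step 2 preserves $f^\star$ and $\rho$-regularity. The lemmas below concern the instance after this step, where $\theta\le1/4$.

### 3.2 Stationary Points and Rounding

Frank–Wolfe steps produce the stationary point together with its sampling weights.

**Lemma 3.1.** *For each pair $(r,\lambda)$ in Algorithm 1, one can compute in polynomial time $x\in K_r$ and $z\in\mathcal Z$ such that $\sum_jx_j^2/z_j\le r^2$ and*

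$$\langle Ux-b,U(y-x)\rangle\ge\lambda\langle x,y-x\rangle-\gamma\qquad\text{for all }y\in K_r.$$

**Lemma 3.2.** *Each sampled support satisfies $\Pr[|S|\ge sk]\le\theta$ and*

$$\mathbb E f(S)^2\le\|Ux-b\|^2+\frac{r^2-\|x\|^2}{s}+2\theta r^2.\tag{5}$$

### 3.3 Curvature and Residual Approximation

The next lemma measures the curvature between a sparse vector and an arbitrary point of $K_r$.

**Lemma 3.3.** *Suppose the instance is $\rho$-regular and $\mu>1/2$. If $y$ is $k$-sparse, $\|y\|\le r$, $x\in K_r$ and $0\le t\le1$, then*

$$\|W(y-tx)\|^2\ge\|y-tx\|^2-\eta\left[(1+t)^2r^2-4t\langle x,y\rangle\right]-16\theta r^2.$$

We average this inequality with ordinary convexity of the loss. For a suitable $\lambda$, stationarity cancels the remaining cross terms.

**Lemma 3.4.** *On a $\rho$-regular instance, some pair $(r,\lambda)$ in Algorithm 1 makes the right side of (5) at most $(R+O(\theta))(f^\star)^2$.*

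**Theorem 3.5.** *Fix $\rho\in(0,1)$, rational $s\ge1$ and $\epsilon>0$. On $\rho$-regular instances, Algorithm 1 is a polynomial-time $(\sqrt{R(\rho,s)}+\epsilon)$ approximation with $sk$ columns.*

### 3.4 Hardness of Approximation

**Theorem 3.6.** *Assume randomized ETH. Fix $\rho\in(0,1)$, rational $s\ge1$ and $1\le\alpha<\sqrt{R(\rho,s)}$. There is no polynomial-time $\alpha$ approximation with $sk$ columns on $\rho$-regular instances. This holds even for designs of full column rank, and even for running time $h(k)\cdot(\text{input length})^{k^{1/9}}$ with an arbitrary function $h$.*

The reduction encodes a formula with at most one satisfying assignment. That assignment becomes $k$ columns forming a regular simplex. Apart from the single dependency among those columns, every sparse combination is almost as long as it would be for orthogonal columns (Proposition B.2). We then add a component common to all columns, which supplies curvature in the direction of that dependency. Optimizing the two weights subject to regularity gives exactly (1).

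## 4 Explicit Thresholds

**Corollary 4.1.** *Under randomized ETH, the infimum of the polynomial-time ratios with $k$ columns on $\rho$-regular instances is the square root of (2).*

*Proof.* If $\mu\le1/2$, then $t_\star=0$ and $R=1+1/(s\mu)$. If $t_\star=t_0<1$, then $g(t_0)=1-1/(4\eta)$ and $1-t_0=2g(t_0)$, so $R=1+(4-1/\eta)/s$. If $t_\star=t_1<1$, then $sg(t_1)=2t_1-t_1^2$ and $R=1/(2t_1-t_1^2)$.

For $s=1$, we have $t_1=(1-\tau)/(1+\tau)$. The condition $t_0\le t_1$ becomes $4\tau^2\ge1+\tau$, which is $\mu\le(23-\sqrt{17})/32$. ∎

**Corollary 4.2.** *Assume randomized ETH and fix $\rho\in(0,1)$. Let $s_\epsilon$ be the infimum of the $s\ge1$ that admit a polynomial-time $(1+\epsilon)$ approximation with $sk$ columns on $\rho$-regular instances. As $\epsilon\to0$,*

$$s_\epsilon\sim\begin{cases}1/(2\rho^2\epsilon),&\rho^2\le1/2,\\(3-4\rho^2)/\big(2(1-\rho^2)\epsilon\big),&1/2<\rho^2<3/4,\\1/\sqrt{2\epsilon},&\rho^2=3/4,\\1/(4\rho^2-3),&\rho^2>3/4.\end{cases}$$

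*Proof.* By (1), $R$ is nonincreasing in $s$. The first case follows from $R=1+1/(s\mu)$. In the second, $0<t_0<1$ and $g(t_0)>0$, so $t_\star=t_0$ for large $s$.

At $\mu=3/4$, we have $t_0=1$ and $g(t)=(1-t)(3+t)/4$. Thus $1-t_1\sim1/s$ and $R-1\sim1/s^2$. For $\mu>3/4$, we have $R=1$ exactly when $t=1$ is feasible in (1), that is, when $s(4\mu-3)\ge1$. ∎

## 5 Conclusion

Under randomized ETH, $\sqrt{R(\rho,s)}$ is the limit of polynomial-time approximation at regularity $\rho$ with $sk$ columns. Two questions remain: whether the same lower bound follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and whether the optimal ratio can be approached within the running time of SRE-LS.

## A Omitted Proofs for Algorithm 1

### A.1 Stationary Points and Rounding

*Proof of Lemma 3.1.* Start from $x=z=0$. The linear function $\langle\nabla\Psi_\lambda(x),\cdot\rangle$ is minimized over $K_r$ by keeping the $k$ entries of $-\nabla\Psi_\lambda(x)$ of largest magnitude and rescaling. Round this minimizer toward zero on a fixed inverse-polynomial grid. This gives a rational $k$-sparse $v\in K_r$ whose value is within $\gamma$ of the minimum.

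If $\langle\nabla\Psi_\lambda(x),v-x\rangle\ge-\gamma$, stop. Then $\langle\nabla\Psi_\lambda(x),y-x\rangle\ge-2\gamma$ for all $y\in K_r$, which is the required inequality.

Otherwise, with $\omega=\min\{1,\gamma/(8kr^2)\}$, replace $(x,z)$ by $(1-\omega)(x,z)+\omega(v,\mathbf 1_{\operatorname{supp}v})$. Convexity preserves $x\in K_r$, $z\in\mathcal Z$ and $\sum_jx_j^2/z_j\le r^2$. Since $\|U(v-x)\|\le2r\sqrt k$ and $\lambda\ge0$, the potential decreases by at least

$$\omega\gamma-4kr^2\omega^2\ge\omega\gamma/2.$$

It starts at $1$ and is at least $-r^2$, so there are polynomially many steps. The step size and grid are fixed, so bit lengths remain polynomial. ∎

*Proof of Lemma 3.2.* The size $|S|$ has mean at most $(1-\theta)sk$ and variance at most $sk$. Chebyshev's inequality gives $\Pr[|S|\ge sk]\le1/(\theta^2k)\le\theta$.

Let $\hat x_j=x_j/p_j$ for $j\in S$ and $\hat x_j=0$ otherwise. The coordinates are independent, $\mathbb E\hat x=x$, and the columns have unit norm. Hence

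$$\mathbb E f(S)^2\le\mathbb E\|U\hat x-b\|^2=\|Ux-b\|^2+\sum_jx_j^2(1/p_j-1).$$

For $z_j>0$, we have

$$\frac1{p_j}-1\le\frac1{\min\{1,sz_j\}}-1+\frac{2\theta}{z_j}\le\frac1s\left(\frac1{z_j}-1\right)+\frac{2\theta}{z_j}.$$

Multiplying by $x_j^2$ and summing proves (5). ∎

### A.2 Curvature beyond Sparse Supports

*Proof of Lemma 3.3.* We first show that any set of at most $k$ columns is independent. Otherwise, take a minimal dependent set of size $m\le k$. Step 2 ensures $m\ge3$. From a nonzero null vector on this set, delete the entry of smallest magnitude. The resulting vector $v\ne0$ has independent support, and

$$\|Wv\|^2\le\|Uv\|^2\le\frac{\|v\|^2}{m-1}\le\frac{\|v\|^2}2.$$

This contradicts $\mu>1/2$. Thus $\|Wv\|^2\ge\mu\|v\|^2$ for all $k$-sparse $v$.

Now let $v$ be arbitrary, and take $z\in\mathcal Z$ with $E=\sum_jv_j^2/z_j<\infty$. Form $\hat v$ by keeping coordinate $j$ independently with probability $p_j=(1-\theta)z_j$ and dividing it by $p_j$. The columns of $W$ have norm at most one, so

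$$\mathbb E\|W\hat v\|^2\le\|Wv\|^2+\frac{E}{1-\theta}-\|v\|^2.$$

Given that $j$ is kept, Chebyshev's inequality shows that fewer than $k$ other coordinates are kept with probability at least $1-\theta$. On that event $\hat v$ is $k$-sparse. Therefore

$$\mathbb E\|W\hat v\|^2\ge\mu(1-\theta)\sum_jv_j^2/p_j=\mu E.$$

Combining these bounds and taking the infimum over $z$ gives

$$\|Wv\|^2\ge\|v\|^2-(\eta+2\theta)\|v\|_{(k)}^2.\tag{6}$$

It remains to prove

$$\|y-tx\|_{(k)}^2+4t\langle x,y\rangle\le(1+t)^2r^2.\tag{7}$$

The left side is convex in $x$, so we may assume that $x$ is $k$-sparse with $\|x\|\le r$. Take $z=(\mathbf 1_{\operatorname{supp}y}+t\mathbf 1_{\operatorname{supp}x})/(1+t)\in\mathcal Z$. Every coordinate satisfies

$$\frac{(y_j-tx_j)^2}{z_j}+4tx_jy_j\le(1+t)(y_j^2+tx_j^2).$$

Indeed, on the intersection of the supports, the left side is $(y_j+tx_j)^2$ and Cauchy–Schwarz applies. Elsewhere equality holds. Summing gives (7).

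In particular, $\|y-tx\|_{(k)}^2\le8r^2$. Applying (6) to $v=y-tx$ finishes the proof. ∎

### A.3 Residual Approximation

*Proof of Lemma 3.4.* Let $y$ be the optimal solution in (3), and choose $r$ with $\|y\|\le r\le\|y\|+\gamma$. Then $r^2-\|y\|^2=O(\gamma)$. By (3), the error scale $e=\theta r^2+\gamma$ is $O(\theta)(f^\star)^2$. For $x\in K_r$, write

$$C=\|Ux-b\|^2,\quad V=r^2-\|x\|^2,\quad\delta=\langle Ux-b,U(y-x)\rangle,\quad h=\langle x,y-x\rangle.$$

Expanding a square shows that, for every $t$,

$$(f^\star)^2=(2t-t^2)C+2t\delta+\|(Uy-b)-t(Ux-b)\|^2.\tag{8}$$

Taking $t=1$ gives

$$(f^\star)^2\ge C+2\delta.\tag{9}$$

From now on let $t=t_\star$ and $g=g(t_\star)$. We claim that

$$(f^\star)^2\ge(2t-t^2)C+gV+2t\big(\delta-(2\mu-1)h\big)-O(e).\tag{10}$$

If $t=0$, then $g=\mu$ and this follows from (3). If $t>0$, then $\mu>1/2$. The last term of (8) is at least $\|W(y-tx)\|^2$, by projection onto $b^\perp$. Thus (10) follows from Lemma 3.3 and the identity

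$$\begin{aligned}&\|y-tx\|^2-\eta\left[(1+t)^2r^2-4t\langle x,y\rangle\right]\\&\qquad=gV-2t(2\mu-1)h+\mu(1-t)^2\|x\|^2-(r^2-\|y\|^2).\end{aligned}$$

Define

$$\pi=\frac1{(1-t)^2+sg},\qquad\lambda_\star=\frac{\pi t(2\mu-1)}{1-\pi+\pi t}.$$

Feasibility in (1) gives $0<\pi\le1$, and $\pi<1$ when $t=0$. Since $t(2\mu-1)\ge0$, we have $\lambda_\star\in[0,1]$. Moreover, $1-\pi(1-t)^2=\pi sg=1/R$. Adding $1-\pi$ times (9) to $\pi$ times (10) yields

$$(f^\star)^2\ge\frac{C+V/s}{R}+2(1-\pi+\pi t)(\delta-\lambda_\star h)-O(e).$$

Choose a grid value $\lambda$ within $\theta$ of $\lambda_\star$, and let $x$ be the point from Lemma 3.1. Since $|h|\le2r^2$, we have $\delta-\lambda_\star h\ge-\gamma-2\theta r^2$. Hence $C+V/s+2\theta r^2\le R(f^\star)^2+O(e)$. ∎

*Proof of Theorem 3.5.* For $k<k_0$, enumeration is exact and takes polynomial time. Otherwise, consider the pair from Lemma 3.4. By Markov's inequality, a sample satisfies

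$$f(S)^2\le(1+4\theta)(R+O(\theta))(f^\star)^2$$

with probability at least $4\theta/(1+4\theta)\ge2\theta$. By Lemma 3.2, it satisfies both this bound and $|S|\le sk$ with probability at least $\theta$. Some sample succeeds with probability at least $1-\exp(-2)>2/3$.

A sufficiently large $k_0$ makes the ratio at most $\sqrt R+\epsilon$. There are polynomially many pairs $(r,\lambda)$, and each takes polynomial time. ∎

## B Hardness of Approximation

### B.1 Unique Satisfiability and a Hidden Simplex

Call a CNF formula *admissible* if its clauses have at most three literals, every variable lies in exactly three clauses, and it has at most one satisfying assignment. Repeated clauses and tautologies are allowed.

**Lemma B.1.** *Under randomized ETH, there is $\epsilon_1>0$ such that no bounded-error algorithm decides satisfiability of admissible formulas on $N$ variables in time $O(2^{\epsilon_1N})$.*

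*Proof.* We use two published results.

- If 3-SAT with at most one solution has randomized $O(2^{\epsilon N})$ algorithms for all $\epsilon>0$, then so does 3-SAT (Calabro et al., 2008).
- For every $\epsilon>0$, a 3-CNF can be rewritten in time $2^{\epsilon N}\mathrm{poly}(N)$ as an equivalent disjunction of at most $2^{\epsilon N}$ 3-CNFs on the same variables, each with $O_\epsilon(N)$ clauses (Impagliazzo et al., 2001).

Apply the second result to a formula with at most one solution. Every disjunct also has at most one solution. In each disjunct, replace the occurrences of a variable by copies linked in a cycle of implications, and pad with tautologies. The result is admissible and has $O_\epsilon(N)$ variables. If the lemma failed, we could solve all these formulas fast enough to contradict randomized ETH through the first result. ∎

**Proposition B.2.** *Fix $s\ge1$ and a sufficiently large integer $D$, and put $k=D^8$. Given an admissible formula with $N$ variables, where $N$ is sufficiently large in terms of $D$, a randomized algorithm runs in time $2^{O(N\log D/D)}$ and, with probability at least $0.99$, outputs a $\{0,\pm1\}$ matrix $M$ with the following properties. Each column has $k-1$ nonzero entries, and there is a set $T$ of columns such that:*

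1. *If the formula is unsatisfiable, then $T=\varnothing$.*
2. *If it is satisfiable, then $|T|=k$ and $M\mathbf 1_T=0$.*
3. *In both cases, every $x$ with at most $sk$ nonzero entries satisfies*

$$\|Mx\|^2\ge\big(1-O(D^{-1/2})\big)k\|x\|^2-\langle\mathbf 1_T,x\rangle^2.\tag{11}$$

*The implicit constants do not depend on $D$ or the formula.*

The next three subsections prove the proposition.

### B.2 Encoding by Polynomials

Let $\Delta=4D$. Take a prime $q\in[k^5,2k^5]$, let $\mathbb F=\mathbb F_q$, and fix $H\subset\mathbb F$ with $|H|=D$. Unless stated otherwise, a degree bound applies to each variable separately.

**Placing the variables.** Give every clause an independent uniform color in $H$. Place a variable whose three clauses have colors $h_1,h_2,h_3$ in the cell $(h_1,h_2,h_3)\in H^3$. A variable shares clauses with at most six others, so each cell's load has mean $N/D^3$ and variance at most $7N$. By Chebyshev's inequality, all loads are at most $\ell=\lceil2N/D^3\rceil$, except with probability at most $7D^9/N$. Abort if this fails.

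Store an assignment in a table $F:H^3\to\mathbb F^\ell$, giving each variable its own entry in its cell. Write $F[v]$ for the list of values $F(v,y,z)$, $F(y,v,z)$ and $F(y,z,v)$ over $y,z\in H$. For each $h\in H$, impose these equations on $F[h]$:

- Each entry $X$ in a cell with first coordinate $h$ satisfies $X(X-1)=0$ if it is used, and $X=0$ otherwise.
- For each clause of color $h$, the product of the negations of its literals is zero, where $1-X$ represents the negation of $X$.

Every clause of color $h$ has all its variables in $F[h]$. There are at most $3D^2\ell$ such clauses, since each is the $i$th clause of a variable whose cell has $i$th coordinate $h$. So there are at most $4D^2\ell\le\Delta^2\ell$ equations for each $h$, all of total degree at most three.

Pad them with zeros and write them as $\phi_h(F[h])=0$, with $\phi_h$ taking values in $\mathbb F^{\Delta^2\ell}$. Through coefficients, identify this space with the $\mathbb F^\ell$-valued bivariate polynomials of degree less than $\Delta$. Tables satisfying all the equations correspond bijectively to satisfying assignments.

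**Certificates.** Let $\Lambda_h$, $h\in H$, be the Lagrange basis on $H$, and let $Z(v)=\prod_{h\in H}(v-h)$. A *certificate* is a pair of polynomial maps $F,G:\mathbb F^3\to\mathbb F^\ell$, of degrees less than $D$ and $\Delta$ respectively, such that

$$\sum_{h\in H}\Lambda_h(v)\,\phi_h(F[v])=Z(v)\,G(v,\cdot,\cdot)\tag{12}$$

for all $v\in\mathbb F$. In the variable $v$, the left side has degree less than $4D$ and the right side has degree less than $5D$.

The left side is divisible by $Z$ exactly when the table $F|_{H^3}$ satisfies all the equations. The table determines $F$, and division by $Z$ determines $G$. Thus there is exactly one certificate if the formula is satisfiable, and none otherwise.

**Evaluation points.** We need a set $\Omega\subset\mathbb F$ of $k$ points with the following property.

> (G) No nonzero bivariate polynomial of degree less than $\Delta$ vanishes at $2\Delta^2$ ordered pairs from $\Omega$ whose $4\Delta^2$ entries are all distinct.

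Draw $k$ independent uniform points. By the Schwartz–Zippel lemma and a union bound over polynomials and indices, (G) fails with probability at most

$$q^{\Delta^2}k^{4\Delta^2}(2\Delta/q)^{2\Delta^2}=(4\Delta^2k^4/q)^{\Delta^2}<1/2.$$

Two points coincide with probability at most $k^2/q<1/2$. Hence $\Omega$ exists. It depends only on $D$ and can be found by exhaustive search.

### B.3 The Agreement Matrix

For $v\in\Omega$, let $\Pi_v\subset\mathbb F^3$ be the union of the three planes on which one coordinate equals $v$. A *view at $v$* is a pair of functions $F,G:\Pi_v\to\mathbb F^\ell$ that satisfies two conditions:

- On each of the three planes, $F$ and $G$ are polynomials of degrees less than $D$ and $\Delta$ respectively.
- Equation (12) holds at this value of $v$.

There are at most $kq^{6\Delta^2\ell}=2^{O(N\log D/D)}$ views in total. Views at distinct points $u,v$ are *adjacent* if they agree on $\Pi_u\cap\Pi_v$. Views at the same point are never adjacent.

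The columns of $M$ are the views. A row is indexed by a pair $\{u,v\}\subset\Omega$ together with a restriction of a view at $u$ or $v$ to $\Pi_u\cap\Pi_v$. Fix an order on $\Omega$. For each $u\ne v$, a view at $v$ has one nonzero entry, in the row for $\{u,v\}$ and its own restriction. This entry is $+1$ if $v<u$ and $-1$ otherwise.

Every column has $k-1$ nonzero entries. Views at different points share one row if they are adjacent, with opposite signs, and share none otherwise.

If the certificate exists, let $T$ consist of its $k$ restrictions to the sets $\Pi_v$. These are pairwise adjacent, so $M\mathbf 1_T=0$. Otherwise, let $T=\varnothing$. It remains to prove (11), for which we need the following facts.

**Lemma B.3.**

*(a) Two distinct views share fewer than $\Delta$ rows.*

*(b) The common neighbors of two distinct nonadjacent views are located at fewer than $\Delta$ points of $\Omega$.*

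*(c) Every clique of at least $5D$ views is contained in $T$.*

*Proof.* (a) It suffices to consider two views at the same point $v$. On one of the three planes, some component of their difference is a nonzero bivariate polynomial $P$ of degree less than $\Delta$. Sharing a row for $\{u,v\}$ forces $P(u,\cdot)\equiv0$. This happens for fewer than $\Delta$ values of $u$.

(b) If both views are at $v$, a common neighbor at $w$ forces them to share a row for $\{v,w\}$, and (a) applies. Suppose they are at $u\ne v$. The set $\Pi_u\cap\Pi_v$ is a union of six axis-parallel lines. On one of them, some component of the difference is a nonzero polynomial of degree less than $\Delta$ in the free coordinate. A common neighbor at $w$ agrees with both views where that coordinate equals $w$. Hence $w$ is a root.

(c) Let $C$ be the set of locations of the clique. Choose $C_0\subset C$ of size $D$. Interpolate the $F$-parts of the views on the planes $\{u\}\times\mathbb F^2$, $u\in C_0$, to a trivariate polynomial $\hat F$ of degree less than $D$.

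Fix $v\in C$. On the plane with second coordinate $v$, the view at $v$ agrees with $\hat F$ along the $D$ lines with first coordinate in $C_0$. It therefore equals $\hat F$ on that plane. The same argument applies to the plane with third coordinate $v$. Having shown this for all $v\in C$, consider the plane with first coordinate $v$. There the view agrees with $\hat F$ along the $D$ lines with second coordinate in $C_0$, and hence everywhere.

Repeating the argument with $|C_0|=\Delta$ gives $\hat G$. The pair $(\hat F,\hat G)$ satisfies (12) at $|C|\ge5D$ values of $v$, and therefore identically. So it is the certificate. ∎

### B.4 A Spectral Bound on Every Sparse Support

Fix a set $S$ of at most $sk=O(D^8)$ columns. Call a row *light* if it has at most $D^2$ nonzero entries in $S$, and *heavy* otherwise. By Lemma B.3(a), each column of $S$ lies in at most $\Delta|S|/D^2=O(D^7)$ heavy rows. Discarding those rows gives

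$$M_S^\top M_S\succeq(k-O(D^7))I+J-L.\tag{13}$$

Here $J_{ij}$ counts the light rows shared by distinct views $i,j$ at the same point. The entry $L_{ij}$ is $1$ if $i,j$ are adjacent through a light row. All other entries of $J$ and $L$ are zero.

**Views at the same point.** We show that $\|J\|=O(D^7)$. Fix distinct $i,j\in S$ at $v$, and take the plane and polynomial $P$ from the proof of Lemma B.3(a). Suppose a third view $l\in S$ at $v$ shares a light row for $\{v,u\}$ with $i$ and a light row for $\{v,u'\}$ with $j$. All three views agree at the point of that plane with free coordinates $(u,u')$. Hence $P(u,u')=0$.

If $u=u'$, then $i$ and $j$ share this row, which leaves fewer than $\Delta$ choices. For $u\ne u'$, fix a maximal family of zeros of $P$ in $\Omega^2$ whose entries are all distinct. By (G), it involves fewer than $4\Delta^2$ points. By maximality, $u$ or $u'$ is among them.

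Thus $l$ lies in one of $O(\Delta^2)$ light rows of $i$ or $j$, and there are $O(D^4)$ possible views $l$. The entries of $J$ are less than $\Delta$, so $(J^2)_{ij}=O(D^6)$ for $i\ne j$ and $(J^2)_{ii}=O(D^{10})$. Every row sum of the nonnegative symmetric matrix $J^2$ is $O(D^{14})$, which proves the claim.

**Views at different points.** Put $S_1=S\cap T$ and $S_0=S\setminus T$. The matrix $L-\mathbf 1_{S_1}\mathbf 1_{S_1}^\top$ has entries in $\{0,\pm1\}$. We count its nonzero entries in three parts.

*Within $S_1$.* An off-diagonal entry is nonzero only if the shared row is heavy. A row contains at most two members of $T$. The count is therefore $O(|S|D^7)=O(D^{15})$.

*Between $S_0$ and $S_1$.* Suppose $T\ne\varnothing$ and $i\in S_0$. Every neighbor of $i$ in $T$ is also adjacent to the member of $T$ at the same point as $i$. By Lemma B.3(b), there are fewer than $\Delta$ such neighbors. The count is $O(D^9)$.

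*Within $S_0$.* Let $d_l$ be the degree of $l$ in the graph $L$ restricted to $S_0$. By Lemma B.3(c), $S_0$ contains no $5D$ pairwise adjacent views. Turán's theorem then gives at least $d_l^2/(5D)-d_l$ ordered pairs of distinct nonadjacent views among these $d_l$ neighbors.

By Lemma B.3(b), the common $L$-neighbors of such a pair lie in fewer than $\Delta$ light rows. There are at most $\Delta D^2$ of them. Double counting yields

$$\sum_{l\in S_0}\left(\frac{d_l^2}{5D}-d_l\right)\le|S|^2\Delta D^2.$$

Since $\sum_ld_l\le|S|^2$, we get $\sum_ld_l^2=O(D^{20})$. Cauchy–Schwarz gives $\sum_ld_l=O(D^{14})$.

Together, the three counts give

$$\|L-\mathbf 1_{S_1}\mathbf 1_{S_1}^\top\|\le\|L-\mathbf 1_{S_1}\mathbf 1_{S_1}^\top\|_F=O(D^{15/2})=O(kD^{-1/2}).$$

Substituting both norm bounds into (13) proves (11) and Proposition B.2. ∎

### B.5 Approximation Lower Bound

We first choose the weight $a$ of the simplex and the weight $c$ of the common component.

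**Lemma B.4.** *If $R>1$, there are $a\in(0,1]$ and $c>0$ such that*

$$R=\frac{c+1/s}{c+1-a},\qquad au^2\le c(u-v)^2+\eta(u+v)^2\quad\text{for all }u,v\ge0.$$

*Proof.* If $\mu\le1/2$, take $a=1$ and $c=\mu$. The ratio is $1+1/(s\mu)=R$. The right side of the inequality is $u^2+v^2+2(\eta-\mu)uv\ge u^2$.

Suppose $\mu>1/2$. Then $t=t_\star\in(0,1)$, because $R>1$. Take

$$a=2\eta(1+t),\qquad c=\frac{\eta(1+t)}{1-t}.$$

Since $t\le t_0$, we have $a\le1$. Also $1/c+1/\eta=4/a$, so the inequality is Cauchy–Schwarz applied to $2u=(u-v)+(u+v)$.

Direct substitution gives $a=c(1-t)^2+\eta(1+t)^2$. Equivalently,

$$c+1-a=(2t-t^2)c+g(t).$$

If $t=t_0$, then $a=1$ and $c=g(t)/(1-t)^2$, so the ratio is $1+1/(sc)=R$. Otherwise $t=t_1<1$ and $2t-t^2=sg(t)$, so the ratio is $1/(sg(t))=R$. ∎

*Proof of Theorem 3.6.* We may increase $\alpha$ slightly to make it rational. Take $a,c$ from Lemma B.4, and fix $\sigma\in(0,1)$ close enough to $1$ that

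$$\frac{\sigma c+1/s}{\sigma c+1-\sigma a}>\alpha^2.\tag{14}$$

Below, limits refer to $D\to\infty$ and are uniform over formulas. Let $\beta=1/D$, so that $k\beta^2=D^6$. Choose rationals $\chi,\zeta$ with $k\chi^2\to\sigma c$ and $k\zeta^2\to\sigma a$. Then

$$\nu=1-\beta^2-\chi^2-(k-1)\zeta^2\longrightarrow1-\sigma a>0.$$

For large $D$, the four-square theorem gives $w\in\mathbb Q^4$ with $\|w\|^2=\nu$. With $M$ from Proposition B.2, define

$$U=\begin{bmatrix}\beta\mathbf 1^\top\\\chi\mathbf 1^\top\\\zeta M\\I_d\otimes w\end{bmatrix},\qquad b=(1,0,\dots,0)^\top.$$

The design is rational, has unit columns, and has full column rank. The last block is adapted from the diagonal block of Anonymous (2027). If $d<k$, the formula is unsatisfiable and we reject it immediately.

Let $x$ have at most $sk$ nonzero entries, and write $X=\langle\mathbf 1,x\rangle$ and $X_T=\langle\mathbf 1_T,x\rangle$. Both $X^2$ and $X_T^2$ are at most $sk\|x\|^2$. Thus (11) gives

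$$\|Wx\|^2=\chi^2X^2+\zeta^2\|Mx\|^2+\nu\|x\|^2\ge(1-o(1))\|x\|^2+\frac\sigma k\left(cX^2-aX_T^2\right).\tag{15}$$

**Regularity.** Suppose $x$ is $k$-sparse. Let $u\ge v$ be the total magnitudes of its positive and negative entries, in decreasing order. Then $|X_T|\le u$, $|X|=u-v$, and $(u+v)^2\le k\|x\|^2$. Lemma B.4 and (15) give

$$\|Wx\|^2\ge(1-\sigma\eta-o(1))\|x\|^2\ge\rho^2\|x\|^2$$

for large $D$. So the instance is $\rho$-regular whether or not the formula is satisfiable.

**Satisfiable formulas.** The vector $x=\mathbf 1_T/(\beta k)$ fits the first coordinate exactly and has $Mx=0$. Hence

$$(f^\star)^2\le Y:=\frac{k\chi^2+\nu}{D^6}=\frac{\sigma c+1-\sigma a+o(1)}{D^6}.$$

**Unsatisfiable formulas.** Here $X_T=0$. Every $x$ with at most $sk$ nonzero entries has $\|x\|^2\ge X^2/(sk)$. By (15), with $\psi=(\sigma c+1/s-o(1))/D^6$,

$$\|Ux-b\|^2\ge(1-\beta X)^2+\psi(\beta X)^2\ge\frac\psi{1+\psi}=\frac{\sigma c+1/s-o(1)}{D^6}.$$

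By (14), this exceeds $\alpha^2Y$ for all sufficiently large $D$.

**Deciding the formula.** Run the assumed algorithm. Accept if it returns at most $sk$ columns with $f(S)^2\le\alpha^2Y$, which can be checked by rational linear algebra. Unsatisfiable formulas are never accepted. Satisfiable formulas are accepted with probability at least $0.99\cdot2/3$, and repetition amplifies this.

The regression instance has length $2^{O(N\log D/D)}$, and $k=D^8$ is independent of $N$. An algorithm with running time $h(k)\cdot(\text{input length})^{k^{1/9}}$ therefore decides admissible formulas in time

$$O_D(1)\cdot2^{O(ND^{-1/9}\log D)}.$$

For a sufficiently large constant $D$, this contradicts Lemma B.1. The same bound covers every polynomial-time algorithm once $k^{1/9}$ exceeds its degree. ∎
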